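# A short proof of ratio 3/2 for element-connectivity augmentation

Claude

*Autonomous unpublished manuscript*

---

In **Element-Connectivity Augmentation** we are given a graph, a set $S$ of its nodes, and connectivity requirements between nodes outside $S$. The task is to add as few edges as possible so that every requirement is met by paths that share no edge and no node of $S$. Nutov (2009) obtained approximation ratio $7/4$ for this problem, and ratio $3/2$ for requirements in $\{0,1,2\}$, with the same ratios for augmenting a hypergraph by ordinary edges. In 2021 he gave ratio $3/2$ for arbitrary requirements. We present a short self-contained proof of ratio $3/2$ for both problems with arbitrary requirements, so one argument yields both parts of the 2009 theorem. The new step is an exchange argument: when no edge can be split off, one can find an edge that belongs to an optimal solution.

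Categories and Subject Descriptors: G.2.2 [Discrete Mathematics]: Graph Algorithms

Additional Key Words and Phrases: approximation algorithms, element-connectivity, hypergraphs, splitting-off

---

## 1. INTRODUCTION

### 1.1 Problem statement

Graphs and hypergraphs are undirected and loopless, and parallel edges are allowed. For a graph $G=(V,E)$ and $S\subseteq V$, let $\lambda^S_G(u,v)$ be the largest size of a family of $uv$-paths in which each edge, and each node of $S-\{u,v\}$, is used at most once. We study two problems.

**Element-CA:**

*Instance:* A graph $G=(V,E)$, a set $S\subseteq V$, and integers $r(u,v)\ge 0$ on node pairs, with $r(u,v)=0$ if $u$ or $v$ is in $S$.

*Objective:* Find a smallest set $F$ of new edges on $V$ with $\lambda^S_{G+F}(u,v)\ge r(u,v)$ for every pair $u,v$.

**Hypergraph Edge-CA:**

*Instance:* A hypergraph $H$ on $V$, and integers $r(u,v)\ge 0$ on node pairs.

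*Objective:* Find a smallest set $F$ of new edges (of size two) such that $H+F$ has $r(u,v)$ hyperedge-disjoint $uv$-paths for every pair $u,v$.

Requirements may be written in binary, and $F$ is reported by edge multiplicities. A *solution* is a feasible edge set, and $\mathrm{opt}$ is the least size of a solution. A *terminal* is a node that belongs to a pair with positive requirement. An edge *covers* a set $X$ if exactly one of its ends is in $X$. For a function $g$ on $V$ we write $g(X)=\sum_{v\in X}g(v)$.

### 1.2 Our results

The main theorem of [Nutov 2009] gives ratio $7/4$ for both problems, and ratio $3/2$ when $r(u,v)\in\{0,1,2\}$. Both parts follow from the next statement, which appears in [Nutov 2021]. Our contribution is its proof.

**THEOREM 1.1.** *For arbitrary requirements, Element-CA and Hypergraph Edge-CA can be approximated within $3/2$ in polynomial time.*

We work with hypergraphs, and derive the result for Element-CA by a direct reduction. For $X\subseteq V$, let $d(X)$ be the number of hyperedges that meet both $X$ and $V-X$. Put

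$$R(X)=\max\{r(x,y):x\in X,\ y\notin X\},\qquad p(X)=R(X)-d(X),$$

where $R(\emptyset)=R(V)=0$. The functions $d,R,p$ are symmetric, that is, they take the same value on $X$ and $V-X$. By Menger's theorem, $F$ is a solution exactly when each $X$ is covered by at least $p(X)$ edges of $F$.

**DEFINITION 1.1.** A *transversal* of $H$ is a function $g:V\to\mathbb Z_+$ with $g(X)\ge p(X)$ for all $X\subseteq V$. It is *minimal* if none of its values can be lowered. Its support is denoted by $T$. To *split off* two distinct nodes $u,w\in T$ is to add the edge $uw$ to $H$ and to lower $g(u)$ and $g(w)$ by one. The pair is *legal* if the resulting function is a transversal of $H+uw$.

The following theorem tells us what to do when there is no legal pair.

**THEOREM 1.2.** *Let $g\neq 0$ be a minimal transversal for an instance $(H,r)$ of Hypergraph Edge-CA, and suppose that no pair is legal. Then $g$ is $0,1$-valued, and for any $u\in T$ one can find in polynomial time a node $v\in T-u$ such that:*

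(i) *lowering $g(u)$ by one gives a transversal of $H+uv$;*

(ii) $\mathrm{opt}(H+uv)\le \mathrm{opt}(H)-1$.

The ratio now comes from the potential $g(V)+\mathrm{opt}(H)$, which is at most $3\,\mathrm{opt}$ for a minimal transversal. Splitting off a legal pair lowers the first term by two. The edge of Theorem 1.2 lowers each term by one. Hence at most $\frac32\mathrm{opt}$ edges are added.

We prove Theorem 1.2 in Section 2 and Theorem 1.1 in Section 3. The only facts used without proof are Menger's theorem, the submodularity of $d$, and the computation of minimum cuts by maximum flows.

### 1.3 Related work

The method of splitting off from a minimal transversal comes from [Frank 1992a], where it solves edge-connectivity augmentation in graphs exactly. For hypergraphs, uniform requirements are tractable [Bang-Jensen and Jackson 1999], while requirements in $\{0,2\}$ are NP-hard [Cosh et al. 2003].

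The proof in [Nutov 2009] passes from setpair functions to set functions by a projection. It derives $7/4$ from a lower bound of $2|T|/3$ on instances without legal pairs. Its $3/2$ bound needs a separate structure theorem on marginal components, intersecting paths and cut nodes. The treatment in [Nutov 2021] uses a generic algorithm for covering skew-supermodular functions, and takes the reduction and the splitting-off lemmas from earlier papers. Our proof is independent of both analyses. It needs no setpairs, no second lower bound and no description of the instances without legal pairs. Unlike those papers, we do not treat arbitrary skew-supermodular functions, since our exchange step uses the form $p=R-d$.

Several ingredients are known, and we prove them for completeness.

- Lemmas 2.1 and 3.1 go back to [Frank 1992a].
- Lemma 2.2 is from [Nutov 2009], and our proof condenses the one of [Bernáth and Király 2008].
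- Lemma 2.4 is a special case of results in [Benczúr and Frank 1999; Nutov 2009].
- The potential is an edge-by-edge form of the observation in [Nutov 2009] that an exact algorithm for instances without legal pairs would give ratio $3/2$.

To our knowledge, Lemma 2.3 and its use in Theorem 1.2(ii) are new. Inequality (5) in its proof resembles a step in the proof of Mader's splitting-off theorem in [Frank 1992b].

## 2. PROOF OF THEOREM 1.2

**LEMMA 2.1.** *Any $X,Y\subseteq V$ satisfy at least one of*

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\tag{1}$$

$$p(X)+p(Y)\le p(X-Y)+p(Y-X).\tag{2}$$

**PROOF.** The sets $X,Y$ cut $V$ into four corners, which form two *opposite* pairs: $\{X\cap Y,\,V-(X\cup Y)\}$ and $\{X-Y,\,Y-X\}$. As $d$ is symmetric and submodular, each opposite pair $P,Q$ satisfies

$$d(X)+d(Y)\ge d(P)+d(Q).\tag{3}$$

So we need an opposite pair with $R(X)+R(Y)\le R(P)+R(Q)$. This is trivial if $X$ or $Y$ is $\emptyset$ or $V$. Otherwise assume $R(X)\ge R(Y)$. Two nodes attaining $R(X)$ lie in two corners, both of $R$-value at least $R(X)$. If these corners are opposite, we are done. If not, they lie on the same side of $Y$, and one of two nodes attaining $R(Y)$ lies in a corner on the other side. That corner has $R$-value at least $R(Y)$ and is opposite to one of the first two. $\square$

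Call $X$ *tight* if $g(X)=p(X)$. If $g$ is minimal, every node of $T$ lies in a tight set. Splitting off $u,w$ lowers $g(X)-p(X)$ by two when $u,w\in X$, and otherwise does not change it. So for distinct $u,w\in T$,

$$u,w\text{ is not legal}\iff g(X)\le p(X)+1\text{ for some }X\supseteq\{u,w\}.\tag{4}$$

For the rest of this section we assume the hypotheses of Theorem 1.2.

**LEMMA 2.2.** *$p(X)\le 1$ for all $X\subseteq V$.*

**PROOF.** Let $\mu=\max p$. A tight set that meets $T$ shows that $\mu\ge1$. Let $A$ be an inclusion-minimal set with $p(A)=\mu$, and let $B$ be an inclusion-minimal subset of $V-A$ with $p(B)=\mu$. Choose $a\in A\cap T$ and $b\in B\cap T$, and let $X\supseteq\{a,b\}$ be given by (4).

We have $p(A-X)<\mu$ and $p(X-A)\le g(X)-g(a)\le p(X)$. So (2) fails for $X,A$, and (1) gives

$$p(X)+\mu\le g(X\cap A)+p(X\cup A)\le p(X)+1-g(X-A)+p(X\cup A).$$

Since $b\in X-A$, this forces $g(X-A)=1$ and $p(X\cup A)=\mu$. Next, $p(B-(X\cup A))<\mu$, so (2) also fails for $B,X\cup A$, and (1) gives $p(B\cap X)=\mu$. Hence $\mu\le g(B\cap X)\le g(X-A)=1$. $\square$

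Call $X$ *deficient* if $p(X)=1$, and call $X\cap T$ its *trace*. By "a trace" we mean the trace of some deficient set. The solutions are now the edge sets that cover all deficient sets. We use three properties.

- **(A)** Every deficient set meets $T$, and its complement is deficient.
- **(B)** If $X,Y$ are deficient, then so are both $X\cap Y$ and $X\cup Y$, or both $X-Y$ and $Y-X$.
- **(C)** Every subset of $T$ of size one or two is a trace, and $g$ is $0,1$-valued.

Property (A) is immediate, and (B) follows from the two lemmas. For (C), a tight set $X$ containing a given node of $T$ has $1\le g(X)=p(X)\le1$, and a set $X$ as in (4) has $2\le g(X)\le p(X)+1\le 2$.

**The choice of $v$.** Fix $u\in T$, and let $U$ be an inclusion-maximal deficient set with trace $\{u\}$. Take $x\in U$ and $y\notin U$ with $r(x,y)=R(U)$. By Lemma 2.2, every set $Z$ separating $x$ from $y$ has $d(Z)\ge r(x,y)-1=d(U)$. Thus

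$$\mathcal L=\{Z\subseteq V: x\in Z,\ y\notin Z,\ d(Z)=d(U)\}$$

is the family of minimum $xy$-cuts. Its members are deficient, and by submodularity it is closed under union. Let $L$ be its largest member, and **let $v$ be any node of $T-L$.** Such a node exists by (A), and $v\ne u$ because $U\subseteq L$.

**LEMMA 2.3.** *If $C$ is a trace and $u,v\in C$, then $C-u$ is a trace.*

**PROOF.** We first show that

$$R(Y-U)\ge R(Y)\quad\text{for every deficient }Y\supseteq U\text{ with }Y\notin\mathcal L.\tag{5}$$

Let $a\in Y$ and $b\notin Y$ attain $R(Y)$. If $a\notin U$, then $Y-U$ separates $a$ from $b$, and (5) holds. If $a\in U$, then $R(Y)\le R(U)$, and so $d(Y)\le d(U)$. As $Y\notin\mathcal L$, we must have $y\in Y$. Then $Y-U$ separates $y$ from $x$, and $R(Y-U)\ge R(U)\ge R(Y)$. This proves (5).

Every trace containing $u$ is the trace of a deficient superset of $U$. Indeed, if $Y$ is deficient and $u\in Y$, then $U-Y$ misses $T$, so $Y\cup U$ is deficient by (A) and (B). We may therefore choose a deficient $X\supseteq U$ with trace $C$. By (C), we may also choose for each $w\in T-C$ a deficient $Y_w\supseteq U$ with trace $\{u,w\}$. Note that $T-C\neq\emptyset$ by (A), and that $X\notin\mathcal L$ since $v\in X$.

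If all the sets $Y_w$ belong to $\mathcal L$, then so does their union. Its complement is deficient and has trace $C-u$.

Otherwise take $Y=Y_w\notin\mathcal L$. Since $(X-Y)\cap T=C-u$, it suffices to show that $X-Y$ is deficient. By (B) we may assume that $X\cap Y$ is deficient. This set contains $U$ and has trace $\{u\}$, so $X\cap Y=U$ by maximality. Applying (5) to $X$ and to $Y$ gives $R(X-Y)\ge R(X)$ and $R(Y-X)\ge R(Y)$. Together with (3), this yields $p(X-Y)+p(Y-X)\ge 2$. By Lemma 2.2, $X-Y$ is deficient. $\square$

**LEMMA 2.4.** *Some optimal solution has all its ends in $T$.*

**PROOF.** Suppose that an optimal solution $J$ has an edge $st$ with $s\notin T$. Let $\mathcal D$ be the family of deficient sets that contain $s$ and are covered by no other edge of $J$. By optimality and (A), $\mathcal D\ne\emptyset$. No member of $\mathcal D$ contains $t$.

For $X,Y\in\mathcal D$, no edge of $J$ covers $X-Y$, so (B) gives $X\cap Y\in\mathcal D$. Hence the intersection of all members of $\mathcal D$ is deficient, and it contains some $s'\in T$. The edge $s't$ covers all members of $\mathcal D$ and their complements, so it can replace $st$. Repeating this removes all ends outside $T$. $\square$

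We can now prove the theorem. A set that has positive $p$-value in $H+uv$ is deficient in $H$, and it contains $v$ if it contains $u$. So it meets $T-u$, which proves (i).

For (ii), take $J$ as in Lemma 2.4. An edge with both ends in $T$ covers a deficient set exactly when it covers its trace. As $\{u\}$ is a trace, $J$ has an edge $uw$. Form $J'$ from $J$ by moving every end at $u$ to $w$ and discarding loops. Then $|J'|\le|J|-1$.

Let $X$ be a deficient set not covered by $uv$. After complementing if necessary, its trace $C$ contains $u$ and $v$. By Lemma 2.3, $J$ covers both $C$ and $C-u$. One of these two sets does not separate $u$ from $w$, so $J'$ covers it as well. Since $J'$ has no end at $u$, it covers both, and hence it covers $X$. Thus $J'$ is a solution for $H+uv$, which proves (ii).

It remains to compute $v$. One maximum flow computation finds the largest minimizer of $d$ among the sets that contain some prescribed nodes and avoid others. For each ordered pair $x,y$ for which the constraints are consistent, do this for the sets that contain $x,u$ and avoid $y$ and $T-u$. Keep the result if its $d$-value is $r(x,y)-1$. Every deficient set with trace $\{u\}$ lies in a kept set, so a kept set of maximum size serves as $U$, with its pair $x,y$. One more flow computation gives $L$. This proves Theorem 1.2.

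## 3. PROOF OF THEOREM 1.1

### 3.1 A 3/2-approximation for Hypergraph Edge-CA

**LEMMA 3.1.** *Every minimal transversal $g$ satisfies $g(V)\le2\,\mathrm{opt}$.*

**PROOF.** Choose tight sets whose union contains $T$ and whose total size is least. Suppose that two of them, $X$ and $Y$, intersect. We have

$$p(X)+p(Y)=g(X\cap Y)+g(X\cup Y)=g(X-Y)+g(Y-X)+2g(X\cap Y).$$

If (1) holds, then $X\cup Y$ is tight and can replace $X,Y$. If (2) holds, then $X-Y$ and $Y-X$ are tight and $X\cap Y$ misses $T$, so the two differences can replace $X,Y$. Either replacement lowers the total size, so the chosen sets are disjoint. A solution has at least $p(X)=g(X)$ edge ends in each chosen set $X$, and hence at least $g(V)$ edge ends in all. $\square$

**The Split-or-Exchange Algorithm**

Set $g$ to the maximum requirement on the terminals, and to $0$ elsewhere. Repeat:

1. Lower $g$ node by node until it is a minimal transversal. If $g=0$, return the set $F$ of all edges added so far.
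2. If there is a legal pair, split it off as many times as it stays legal.
3. Otherwise take $u,v$ as in Theorem 1.2, add $uv$ to $H$, and lower $g(u)$ by one.

The function $g$ is always a transversal of the current hypergraph. When $g=0$ we have $p\le0$, so $F$ is a solution. Since $g$ never increases, all ends of $F$ are terminals.

Consider $\Phi=g(V)+\mathrm{opt}(H)$ for the current $g$ and $H$. Neither term ever increases. After the first execution of Step 1, Lemma 3.1 gives $\Phi\le3\,\mathrm{opt}$, where $\mathrm{opt}$ refers to the input. Each edge added in Step 2 lowers $g(V)$ by two. Each edge added in Step 3 lowers both $g(V)$ and $\mathrm{opt}(H)$. As $\Phi\ge0$, we get

$$2|F|\le 3\,\mathrm{opt}.$$

For the running time, let $\sigma(A)=\min\{g(X)-p(X):A\subseteq X\subseteq V\}$ for nonempty $A$. If we attach an auxiliary node to every $z\in V$ by an edge of capacity $g(z)$, then $g(X)+d(X)$ becomes a cut value. So $\sigma(A)$ is found by one minimum cut computation for each ordered pair $x,y$ in the definition of $R$, with $X=V$ checked directly. Step 1 lowers each $g(z)$ in turn by $\min\{g(z),\sigma(\{z\})\}$. In Step 2, a pair $u,w$ can be split off exactly

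$$\min\{g(u),\ g(w),\ \lfloor\sigma(\{u,w\})/2\rfloor\}$$

times, and these splittings are done at once.

Steps 1 and 2 never increase $g$ or any value $g(X)-p(X)$. Hence each pair is processed at most once before Step 3 is first reached. At that moment $g(V)\le|V|$ by Theorem 1.2, and every further iteration lowers $g(V)$ or ends the algorithm. So there are $O(|V|^2)$ iterations, each taking polynomial time.

### 3.2 Reducing Element-CA to Hypergraph Edge-CA

Given $(G=(V,E),S,r)$, we build a hypergraph $H$ on the node set $V\cup E$. It has the following hyperedges:

- for each $s\in S$, a hyperedge $h_s$ consisting of $s$ and the edges of $G$ at $s$;
- for each $t\in V-S$ and each edge $e$ of $G$ at $t$, the hyperedge $\{t,e\}$.

The requirements are unchanged, and are zero at the new nodes.

**PROPOSITION 3.2.** *Every solution $F$ for $G$ is a solution for $H$. Every solution $F$ for $H$ with all ends in $V-S$ is a solution for $G$.*

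**PROOF.** Let $u,v\in V-S$. To a $uv$-path in $G+F$ assign its edges from $F$, the hyperedges $h_s$ of its nodes $s\in S$, and the hyperedges $\{t,e\}$ of its edges $e\in E$. These connect $u$ to $v$ in $H+F$. Paths with no common edge and no common node of $S$ receive disjoint sets of hyperedges. This proves the first statement.

Now let all ends of $F$ lie in $V-S$. In $H+F$, a node $s\in S$ belongs to only one hyperedge, so it is not an inner node of any path. A node $e\in E$ belongs to exactly two hyperedges, one for each of its ends, and a path through $e$ uses both. Reading each $h_s$ as the node $s$ therefore turns hyperedge-disjoint $uv$-paths of $H+F$ into $uv$-paths of $G+F$ that share no edge and no node of $S$. $\square$

Run the algorithm on $H$. The ends of its output $F$ are terminals, so they lie in $V-S$. Hence $F$ is a solution for $G$, and $|F|\le\frac32\mathrm{opt}(H)\le\frac32\mathrm{opt}(G)$. This proves Theorem 1.1.

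**Remark.** One might hope to shorten the proof by dropping the exchange step and adding a spanning tree on $T$ once no pair is legal. That algorithm does not have ratio $3/2$, even for requirements in $\{0,2\}$.

For $i=1,\dots,q$, take a *group* of six nodes $a_i,b_i,c_i,a_i',b_i',c_i'$, and a node $z_i$ joined by edges to $a_i,b_i,c_i$. Add one hyperedge $h$ consisting of all nodes $z_i$ and all primed nodes. The requirement is $2$ within each group and $0$ elsewhere. Then $p\le 1$. The deficient sets are the singletons $\{a_i\},\{b_i\},\{c_i\}$, their complements, and the unions of components of $H-h$ that split a group.

The function equal to $1$ on the $6q$ group nodes is a minimal transversal. The edges $a_ia_i'$, $b_ib_i'$, $c_ic_i'$ form a solution, so $\mathrm{opt}=3q$. The pairs $a_i,b_i$ can be split off one after another, since a deficient set containing $a_i$ and $b_i$ contains a third node of $T$. Afterwards each of the $4q$ components of $H-h$ holds one node of $T$. The union of any two components is deficient, so no pair is legal. A spanning tree on $T$ brings the total to $5q-1$ edges, and the ratio tends to $5/3$.

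The tree can even be an inclusion-minimal completion. Take the path that visits all $c_i$, then all $a_i'$, all $b_i'$ and all $c_i'$, each in increasing order of $i$. Every proper initial segment of this path splits a group. Thus no analysis can give $3/2$ for arbitrary legal splittings followed by an arbitrary tree or an arbitrary inclusion-minimal completion.

## 4. OPEN PROBLEMS

We do not know whether $3/2$ is the exact ratio of the Split-or-Exchange Algorithm. Step 3 always adds an edge of an optimal solution of the current instance, so all the loss occurs in Step 2. It is natural to ask whether a more careful choice of legal pairs gives a ratio below $3/2$. Another question is which skew-supermodular functions, beyond those of the form $R-d$, satisfy an analogue of Lemma 2.3.

## REFERENCES

- BANG-JENSEN, J. AND JACKSON, B. 1999. Augmenting hypergraphs by edges of size two. *Math. Programming* 84, 467–481.
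- BENCZÚR, A. AND FRANK, A. 1999. Covering symmetric supermodular functions by graphs. *Math. Programming* 84, 483–503.
- BERNÁTH, A. AND KIRÁLY, T. 2008. A new approach to splitting-off. EGRES Technical Report 2008-02.
- COSH, B., JACKSON, B., AND KIRÁLY, Z. 2003. Local connectivity augmentation in hypergraphs is NP-complete. Manuscript.
- FRANK, A. 1992a. Augmenting graphs to meet edge-connectivity requirements. *SIAM J. on Discrete Mathematics* 5, 1, 25–53.
- FRANK, A. 1992b. On a theorem of Mader. *Discrete Mathematics* 101, 49–57.
- NUTOV, Z. 2009. Approximating connectivity augmentation problems. *ACM Transactions on Algorithms* 6, 1. Preliminary version in *SODA* 2005, 176–185.
- NUTOV, Z. 2021. Approximation algorithms for connectivity augmentation problems. In *CSR*. arXiv:2009.13257. Journal version titled "Approximation algorithms for node and element connectivity augmentation problems".
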